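# Nonlinear Multi-View Regression via Random Feature Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade and Foster showed that when each of two views nearly suffices for linear prediction, the number of labels needed is governed by the sum of the squared canonical correlations. We prove an algorithmic version for arbitrary predictors, when the views are a uniformly random split of $D$ coordinates over an alphabet of size $q$.

Assume that $\mathbb E[y^2|x]\le1$, that a random half of the coordinates achieves on average the Bayes squared loss up to $\epsilon$, and that the squared nonlinear canonical correlations of the two halves have expected sum at most $k$. With $(Dq)^{O(\log(k/\delta))}$ unlabeled examples and preprocessing time, and $n$ labels, we obtain expected regret at most $10\epsilon+k/n+\delta$ against the Bayes predictor. No function class, optimization oracle or conditional independence is assumed. For binary inputs and constant accuracy, the exponent $\log k$ is optimal among statistical query algorithms. For a fixed split, exponentially many examples can be necessary even when $k=2$ and $\epsilon=0$.

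## 1 Introduction

A second view of the input is useful because unlabeled data can reveal which predictors of the two views agree [Blum and Mitchell, 1998]. Kakade and Foster [2007] made this quantitative for linear regression. If each view is within $\epsilon$ of the best linear predictor on both views, then an estimator based on canonical correlation analysis (CCA) has regret at most

$$5\epsilon+\frac{\sum_i\lambda_i^2}{n}. \tag{1}$$

Here $n$ is the number of labels and the $\lambda_i$ are the canonical correlations. They call $\sum_i\lambda_i^2$ the *intrinsic dimensionality*.

The bound (1) involves neither a norm nor an ambient dimension. It therefore applies to the space of *all* functions of each view, where it suggests that unlabeled data can replace the choice of a hypothesis class altogether. However, it assumes that second moments are known. For the space of all functions, this amounts to knowing the input distribution.

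Later work addresses this by choosing a function class and assuming that an unsupervised objective can be solved well within it [Tosh et al., 2021, Lee et al., 2021, HaoChen et al., 2021]. For an arbitrary pair of views, some such assumption is unavoidable. We show that none is needed when the views come from a *random split* of discrete features, a device used in co-training [Nigam and Ghani, 2000] and in masked prediction.

Our main result recovers (1) against the Bayes predictor, on average over the split, with $10\epsilon+\delta$ in place of $5\epsilon$. If the mean intrinsic dimensionality is at most $k$, the unlabeled stage costs $(Dq)^{O(\log(k/\delta))}$. Thus the quantity that controls the number of labels also controls the unlabeled sample size and the running time. The cost is polynomial for fixed $k$ and $\delta$. It is quasi-polynomial whenever $k$ and $1/\delta$ are polynomial in $D$.

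The proof has three parts.

1. Small intrinsic dimensionality forces most of the input distribution to lie underneath a few product distributions.
2. This weak structure suffices to learn the distribution after a constant fraction of its coordinates is randomly erased. The full distribution may be impossible to learn.
3. The learned model supplies a common set of features on which linear CCA works for every label satisfying the multi-view assumption.

Section 2 gives the setting and the structural lemmas. Section 3 presents the algorithm, its analysis and the lower bounds. The Discussion examines the assumptions and related work. The remaining proofs are in the Appendix.

## 2 Preliminaries

We first state the multi-view assumption for a random split. We then describe what small intrinsic dimensionality implies about the inputs.

### 2.1 Regression with Randomly Split Views

The input $x\in\Sigma^D$ has an unknown distribution $P$, where $|\Sigma|=q\ge2$. The output $y$ is real and satisfies $\mathbb E[y^2|x]\le1$. We write $\mathrm{loss}(g)=\mathbb E(g(x)-y)^2$. Unmarked function norms are in $L^2(P)$.

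Let $S$ be a uniformly random subset of $[D]$, independent of the data, and let $T$ be its complement. The views are $x_S$ and $x_T$. The Bayes predictors are

$$f=\mathbb E[y|x],\qquad f_S=\mathbb E[y|x_S].$$

We set them to zero at inputs of probability zero, so they are everywhere bounded by one.

**Assumption 1** *(Multi-View Assumption)*

$$\mathbb E_S[\mathrm{loss}(f_S)]-\mathrm{loss}(f)=\mathbb E_S\|f_S-f\|^2\le\epsilon .$$

Since $S$ and $T$ have the same law, this covers both views.

A *measure* is a nonnegative function on a finite set. We write $|\mu|$ for its mass and $\mu_A$ for its marginal on coordinates $A$. Inequalities and minima of measures are pointwise. Running times count arithmetic operations.

### 2.2 Nonlinear CCA and Product Covers

Let $\Pi_S$ be conditional expectation given $x_S$, acting on $L^2(P)$. The nonlinear canonical correlations $\lambda_i(S)$ are the singular values of $\Pi_S\Pi_T$, including the value one contributed by constants. The intrinsic dimensionality of the split is

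$$k_S=\sum_i\lambda_i(S)^2=\mathbb E_P[\rho_S],\qquad \rho_S(x)=\frac{P(x)}{P_S(x_S)P_T(x_T)} .$$

**Assumption 2** *(Intrinsic Dimensionality)* $\mathbb E_S[k_S]\le k$ *for a known $k$.*

Define also $\mathcal I(P)=\mathbb E_S\,I(x_S;x_T)$, the mean mutual information across the split. Jensen's inequality gives $\mathcal I(P)\le\log k$.

**Lemma 1.** *For every distribution $P$ on $\Sigma^D$ there is a product distribution $\theta$ with*

$$|\min(P,\theta)|\ge\tfrac12e^{-5\mathcal I(P)} .$$

**Definition 1.** *An $(\alpha,\eta)$-cover of $P$ is a family of product distributions $\theta^a$ and measures $\pi^a\le\theta^a$, with $|\pi^a|\ge\alpha$, such that $\pi=\sum_a\pi^a$ satisfies $\pi\le P$ and $|\pi|\ge1-\eta$.*

A cover has at most $1/\alpha$ members.

**Lemma 2.** *Let $0<\eta<1/2$. Under Assumption 2, $P$ has an $(\alpha,\eta)$-cover with $\alpha=\eta^{11}k^{-5}/2$. If instead $\mathcal I(P)\le I$, it has one with $\alpha=\eta^6e^{-5(I+1)/\eta}/2$.*

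Both proofs are in the Appendix. In either case $\alpha\le\min(\eta,1/4)$, which we assume from now on.

## 3 Learning

The learner receives independent unlabeled examples and $n$ independent labeled examples $(x_m,y_m)$. It first builds a model of the inputs, of the following form.

**Definition 2.** *An explicit model of size $M$ is a distribution $\widehat P=\nu/|\nu|$, presented as*

$$\nu=\sum_z c_z\,g_z\,\theta_z .$$

*There are at most $M$ terms, each $\theta_z$ is a product distribution, and each $g_z:\Sigma^D\to[0,1]$ is computable in time $M$. The weights $c_z$ are nonnegative, with $\sum_zc_z\le M|\nu|$.*

### 3.1 A Shrinkage Estimator

Given an explicit model and a split, draw $R$ independent points $t_{z,l}$ from $(\theta_z)_T$ for each $z$. Define features of the first view by

$$\psi^{(1)}_{z,l}(v)\ \propto\ c_z\,(\theta_z)_S(v)\,g_z(v,t_{z,l}).$$

They are normalized to sum to one over $(z,l)$, and are all zero if the normalizer vanishes. Define $\psi^{(2)}$ by exchanging $S$ and $T$. Let $C_{ij}=\mathbb E_P[\psi^{(i)}\psi^{(j)\top}]$ and, for $\zeta>0$, let

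$$\Gamma=(C_{11}+\zeta\,\mathrm{Id})^{-1}C_{12}(C_{22}+\zeta\,\mathrm{Id})^{-1}.$$

Let $\widehat\Gamma$ be the same matrix computed from unlabeled sample moments. Our estimator is

$$\widehat f(x_S)=\mathrm{clip}_{[-1,1]}\left(\psi^{(1)}(x_S)^\top\,\widehat\Gamma\ \frac1n\sum_{m=1}^n\psi^{(2)}(x_{m,T})\,y_m\right). \tag{2}$$

In the canonical bases, with $\zeta=0$, the matrix $\Gamma$ is diagonal and its entries are the canonical correlations. So (2) is the shrinkage estimator of Kakade and Foster, with the labeled moments taken in the opposite view.

**Theorem 1.** *Assume that $\mathbb E[y^2|x]\le1$ and that Assumptions 1 and 2 hold. Let $0<\delta<1/2$. The features and $\widehat\Gamma$ can be computed with $(Dq)^{O(\log(k/\delta))}$ unlabeled examples and time, so that for every $n$,*

$$\mathbb E[\mathrm{loss}(\widehat f)]-\mathrm{loss}(f)\le10\epsilon+\frac kn+\delta .$$

*The expectation is over the split, the samples and the algorithm's randomness. The same time bound applies to processing each labeled or test example.*

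The algorithm does not need to know $\epsilon$.

### 3.2 A Model of the Inputs

Fix $\kappa\in[1/2,1)$. Let $U$ contain each coordinate independently with probability $\kappa$, and replace the coordinates outside $U$ by a symbol $*$. Write $\mu^\circ$ for the image of a measure $\mu$ under this random erasure. Then

$$\|P^\circ-\widehat P^\circ\|_1=\mathbb E_U\|P_U-\widehat P_U\|_1 .$$

Implicit constants may depend on $\kappa$. Theorem 1 uses $\kappa=3/4$.

**Theorem 2.** *Let $0<\delta<1/2$. Under Assumption 2, put $J=\log(k/\delta)$. Alternatively, if $\mathcal I(P)\le I$ for a known $I$, put $J=(I+1)/\delta^2$. With $(Dq)^{O(J)}$ unlabeled examples and time, one can compute an explicit model $\widehat P$ of size $(Dq)^{O(J)}$ such that, with probability at least $1-\delta$,*

$$\|P^\circ-\widehat P^\circ\|_1\le\delta .$$

*Remark 1.* (The Need for Erasure) Let $P(x)=2^{-D}(1+h(x)/2)$, where $h$ is any balanced sign function on $\{0,1\}^D$. Then $k_S\le5$ for every $S$. Learning $P$ itself to small total variation error means learning $h$, which takes exponentially many examples.

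### 3.3 Lower Bounds

A *statistical query* of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of $(x,y)$, with an adversarial error of at most $\tau$.

**Theorem 3.** *The following hold for binary inputs and labels $y\in\{\pm1\}$, even if the predictor sees both views.*

*(a) Let $D$ be even and fix a split into equal halves. Every learner using at most $2^{D/2-3}$ examples, labeled or not, has expected regret at least $1/2$ on some distribution for which this split has $k_S=2$ and each view determines $y$.*

*(b) There is a constant $c>0$ with the following property. Let $k=2^m$ with $m$ a sufficiently large integer, and let $D\ge m^3$. Every statistical query algorithm making at most $D^{c\log k}$ queries of tolerance at least $D^{-c\log k}$ has expected regret at least $1/2$ on some distribution satisfying Assumptions 1 and 2 with $\epsilon=k^{-1/2}$.*

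The proof is in the Appendix.

*Remark 2.* (Optimality) Our algorithm uses data only to estimate expectations. For binary labels, replacing the labeled average in (2) by statistical queries gives regret $10\epsilon+\delta$. For binary inputs and fixed $\delta$, the number of queries and the inverse tolerance are $D^{O(\log k)}$. Part (b) therefore matches the exponent.

### 3.4 Fitting and Refining

We prove Theorem 2 by alternating two steps. The first turns rough estimates of the cover into a model. The second extracts better estimates from that model.

For product distributions, define

$$d(\theta,\theta')=\sum_{i=1}^D\sum_{\sigma\in\Sigma}\left(\sqrt{\theta_i(\sigma)}-\sqrt{\theta_i'(\sigma)}\right)^2 .$$

Then $\sqrt d$ is a metric. For a function $h$ on $(\Sigma\cup\{*\})^D$, let $\bar h(x)$ be its expectation over random erasures of $x$. Thus $\int h\,d\mu^\circ=\int\bar h\,d\mu$. Fix an $(\alpha,\eta)$-cover of $P$ and put $L=\log(1/\alpha)\ge1$.

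**Lemma 3.** *(Fitting) Let $\Delta\ge L$. Suppose we are given a list $\Theta$ of at most $e^\Delta$ product distributions, such that every $\theta^a$ has $d(\theta,\theta^a)\le\Delta$ for some $\theta\in\Theta$. With $(Dq)^{O(\Delta)}\log(2/\xi)$ unlabeled examples and time, and with probability at least $1-\xi$, we can compute an explicit model $\widehat P$ of size $(Dq)^{O(\Delta)}$ such that*

$$\int\bar h^2\,d\pi\le\int\bar h^2\,d\widehat P+\alpha^3\qquad\text{for every }h\text{ with values in }[0,1]. \tag{3}$$

The proof is in the Appendix. The error in (3) does not depend on $\Delta$. Neither do the bounds in the next lemma, and this is what prevents errors from accumulating.

**Lemma 4.** *(Refining) Suppose $\widehat P$ satisfies (3). Draw $x\sim\widehat P$ and $s$ uniformly from $[0,1]$, and let $A$ contain each coordinate independently with probability $\kappa s$. Let $\phi$ be the product distribution whose $i$-th factor is the conditional law of coordinate $i$ under $\widehat P$ given $x_{A\setminus i}$. Then for every $a$,*

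$$\Pr[d(\phi,\theta^a)\le48L]\ge\alpha^{13}.$$

*Proof.* Put $Q=(\theta^a)^\circ$ and $o=|\min(\widehat P^\circ,Q)|$. Let $h$ be the indicator of $\{\widehat P^\circ\le Q\}$. Then $\int\bar h\,d\widehat P\le o$. Since $\pi^a\le\theta^a$, we also have $\int\bar h\,d\pi^a\ge\alpha-o$. If $o<\alpha^3$, Cauchy–Schwarz and (3) give

$$(\alpha-\alpha^3)^2\le\int\bar h^2\,d\pi\le2\alpha^3,$$

which is false for $\alpha\le1/4$. Hence $o\ge\alpha^3$.

Let $G$ be the distribution proportional to $(\widehat P^\circ Q)^{1/2}$. Its normalizer is at least $o$, so

$$\mathrm{KL}(G\|\widehat P^\circ)+\mathrm{KL}(G\|Q)\le-2\log o\le6L .$$

Expand both divergences by the chain rule, ordering the coordinates by independent uniform times. The set of coordinates preceding $i$ has the law of $B\setminus i$, where $s$ is uniform and $B$ contains each coordinate independently with probability $s$.

For probability vectors, $\|\sqrt u-\sqrt v\|_2^2\le\mathrm{KL}(u\|v)$. Apply this and the triangle inequality through the conditional laws of $G$ to get

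$$\mathbb E_{s,B,\ \omega\sim G}\sum_i\left\|\sqrt{\widehat P^\circ_i(\cdot\mid\omega_{B\setminus i})}-\sqrt{Q_i}\right\|_2^2\le12L .$$

Let $A$ be the set of unerased coordinates in $B$, and form $\phi$ from their values. The conditional law in the display is $\kappa\phi_i+(1-\kappa)\delta_*$. So the sum equals $\kappa\,d(\phi,\theta^a)$. By Markov's inequality, $d(\phi,\theta^a)\le48L$ with probability at least $1/2$ when $\omega\sim G$.

Drawing $\omega\sim\widehat P^\circ$ instead gives the experiment in the lemma. Let $p$ be its success probability. Data processing gives $\frac12\log(1/p)-\log2\le6L$. Thus $p\ge\alpha^{12}/4\ge\alpha^{13}$. □

*Proof (of Theorem 2).* Take $\eta=\delta^2/25$ and the cover from Lemma 2, so that $L=O(J)$. Its projection to the first $t$ coordinates is a cover of the corresponding marginal of $P$.

Set $\Delta=1602L$. For $t=1,\dots,D$ we construct a list satisfying the hypothesis of Lemma 3 for that marginal. At $t=1$ the uniform distribution suffices, since each coordinate contributes at most $2$ to $d$.

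Given the list for $t$, apply Lemma 3 to obtain a model of size $M=(Dq)^{O(L)}$. We can sample from the model and its conditional laws by rejection from $\sum_zc_z\theta_z$. For $x\sim\widehat P$, the acceptance probability given $x_{A\setminus i}$ is below $b$ with probability at most $bM$. So in time $\mathrm{poly}(M,D,q,1/\alpha)$ we can draw $\phi$ as in Lemma 4 and estimate it by empirical frequencies. The estimate satisfies $d(\widehat\phi,\phi)\le L$ except with probability $\alpha^{13}/2$, including the probability of exceeding the time limit.

Put $\beta=\alpha^{13}/4$, and measure distances by $\sqrt d$. For each $a$, a draw $\widehat\phi$ is within $8\sqrt L$ of $\theta^a$ with probability at least $2\beta$. Take $O(\beta^{-1}\log(D/(\alpha\delta)))$ draws. With probability $1-\delta/(2D)$, every $\theta^a$ has at least a $\beta$ fraction of the draws this close.

Call a draw *popular* if at least a $\beta$ fraction of the draws lie within $16\sqrt L$ of it. Keep a maximal set of popular draws with pairwise distances greater than $32\sqrt L$. Their balls of radius $16\sqrt L$ are disjoint, so at most $1/\beta\le e^{14L}$ draws are kept. Every $\theta^a$ is within $8\sqrt L$ of a popular draw, and hence within $40\sqrt L$ of a kept one.

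Append a uniform coordinate to each kept draw. This gives the list for $t+1$, because $1600L+2\le\Delta$. With $\xi=\delta/(2D)$ in Lemma 3, all steps succeed with probability at least $1-\delta$. The model fitted at $t=D$ then satisfies (3).

Finally, let $E$ be any event and put $b=\eta^{-1/2}$. Apply (3) to $h=(\mathbf 1_E+b)/(1+b)$:

$$2b\,\pi^\circ(E)+b^2(1-\eta)\le1+2b\,\widehat P^\circ(E)+b^2+\alpha^3(1+b)^2 .$$

The last term is at most $1$, so $\pi^\circ(E)-\widehat P^\circ(E)\le\frac32\sqrt\eta$. Also $P^\circ(E)\le\pi^\circ(E)+\eta$. Therefore $\|P^\circ-\widehat P^\circ\|_1\le5\sqrt\eta=\delta$. □

### 3.5 The Bias-Variance Tradeoff

The two views together contain every coordinate, so Theorem 2 does not give their joint law. We work instead with two *independent* halves, whose union contains each coordinate with probability $3/4$. Define the regularized approximation errors

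$$e_j=\min_\beta\left(\|f-\beta\cdot\psi^{(j)}\|^2+\zeta\|\beta\|_2^2\right),\qquad j=1,2.$$

**Lemma 5.** *(Approximation) Suppose Assumption 1 holds, and $\widehat P$ is an explicit model of size $M$ with $\|P^\circ-\widehat P^\circ\|_1\le\delta_0$ for $\kappa=3/4$. Take $R=\lceil(M/\delta_0)^2\rceil$ and $\zeta=\delta_0/(MR)$. Then, over the split and the feature draws,*

$$\mathbb E[e_j]\le5\epsilon+13\delta_0 .$$

*Proof.* Let $S'$ be an independent copy of $S$, and put

$$V(x)=\mathrm{Var}_S(f_S(x_S))=\tfrac12\mathbb E_{S,S'}\left(f_S(x_S)-f_{S'}(x_{S'})\right)^2 .$$

Assumption 1 gives $\int V\,dP\le\epsilon$. The function $\frac12(f_S-f_{S'})^2$ takes values in $[0,2]$ and depends only on $x_{S\cup S'}$. Hence $\int V\,d\widehat P\le\epsilon+\delta_0$. For fixed $x$, the variables $f_S$ and $f_T$ have the same mean and variance. So

$$\mathbb E_S\int(f_S-f_T)^2\,d\widehat P\le4\epsilon+4\delta_0 . \tag{4}$$

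By symmetry take $j=1$. Define

$$W_{z,l}(v)=\frac{c_z(\theta_z)_S(v)\,g_z(v,t_{z,l})}{R|\nu|},\qquad W=\sum_{z,l}W_{z,l},\qquad g=\sum_{z,l}f_T(t_{z,l})\,\psi^{(1)}_{z,l}.$$

Then $|g|\le1$. For a fixed split, Jensen's inequality gives

$$\mathbb E\sum_vW(v)(g(v)-f_S(v))^2\le\mathbb E\sum_{v,z,l}W_{z,l}(v)(f_T(t_{z,l})-f_S(v))^2=\int(f_T-f_S)^2\,d\widehat P .$$

Moreover, $W(v)$ has mean $\widehat P_S(v)$ and standard deviation at most $\sum_zc_z(\theta_z)_S(v)/(|\nu|\sqrt R)$. Thus $\mathbb E\|W-\widehat P_S\|_1\le M/\sqrt R\le\delta_0$. Coupling $S\subseteq U$ also gives $\mathbb E_S\|\widehat P_S-P_S\|_1\le\delta_0$.

Since $(g-f_S)^2\le4$, these bounds and (4) imply $\mathbb E\|g-f_S\|^2\le4\epsilon+12\delta_0$. By orthogonality, $\mathbb E\|f-g\|^2\le5\epsilon+12\delta_0$. The function $g$ has at most $MR$ coefficients, all in $[-1,1]$, so its penalty is at most $\delta_0$. □

**Lemma 6.** *(Bias and Variance) Fix the split and the features. Let $\tilde f$ be (2) with the exact $\Gamma$ and without clipping. Over the labeled sample,*

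$$\mathbb E\|\tilde f-f\|^2\le e_1+e_2+\frac{k_S}n .$$

*Proof.* Define operators on $L^2(P)$ by

$$A_jg=\psi^{(j)\top}(C_{jj}+\zeta\,\mathrm{Id})^{-1}\mathbb E[\psi^{(j)}g].$$

They satisfy $0\preceq A_1\preceq\Pi_S$, $\ 0\preceq A_2\preceq\Pi_T$ and $e_j=\langle f,(\mathrm{Id}-A_j)f\rangle$.

The mean of $\tilde f$ is $A_1A_2f$. Put $u=f-A_2f$. Convexity of the square, in an eigenbasis of $A_1$, bounds the bias:

$$\|f-A_1A_2f\|^2=\|(\mathrm{Id}-A_1)f+A_1u\|^2\le e_1+\langle u,A_1u\rangle\le e_1+e_2 .$$

Since $\mathbb E[y^2|x]\le1$, the variance is at most

$$\frac{\mathrm{tr}(\Gamma^\top C_{11}\Gamma C_{22})}n=\frac{\|A_1\Pi_S\Pi_TA_2\|_{\mathrm{HS}}^2}n\le\frac{k_S}n .\qquad\square$$

*Proof (of Theorem 1).* Put $\delta_0=\delta/38$. Apply Theorem 2 with accuracy $\delta_0$ and $\kappa=3/4$, independently of the split, and construct the features as in Lemma 5.

The feature vectors have Euclidean norm at most one, and the matrices being inverted have eigenvalues at least $\zeta$. So $\mathrm{poly}(M/\delta_0)$ fresh unlabeled examples give $\|\widehat\Gamma-\Gamma\|_{\mathrm{op}}\le\delta_0$ with probability $1-\delta_0$.

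On that event, using $\widehat\Gamma$ changes each prediction by at most $\delta_0\,n^{-1}\sum_m|y_m|$. After clipping, this costs at most $4\delta_0$ in expected regret. Clipping itself cannot increase regret. The two failure events cost at most $8\delta_0$ in total. Lemmas 5 and 6 now give regret at most $10\epsilon+k/n+38\delta_0$. □

## 4 Discussion

**Why does a random split help?** A fixed split places no constraint on the dependence inside a view, so the shared information can be encoded arbitrarily there. A random split tests dependence throughout the input, which yields the product cover. Averaging over random erasures then makes every bounded function close to a low-degree polynomial on each part of the cover.

**Which distributions are covered?** A mixture of $K$ product distributions has $k_S\le K$. Any distribution whose density relative to such a mixture lies in $[1/b,b]$ has $k_S\le b^4K$, however complicated that density is. On the other hand, strong local correlations throughout the input can make $k$ exponential in $D$. In that case (1) is also uninformative unless the number of labels is exponential. We leave open whether a bound on the number of *large* canonical correlations suffices for efficient learning. We have not optimized the constants in the exponent.

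**Related work.** Sridharan and Kakade [2008] gave an information-theoretic form of the multi-view assumption. The closest regression result is that of Tosh et al. [2021]. They show that landmark features built from the density ratio of the views make the Bayes predictor nearly linear, provided the underlying contrastive problem is solved accurately. Our features follow their landmark idea, but we construct the required model from samples.

Lee et al. [2021], HaoChen et al. [2021] and HaoChen and Ma [2023] obtain finite-sample guarantees relative to a suitable function class. Johnson et al. [2023] prove optimality of population eigenfunctions among linear representations. Saunshi et al. [2022] show that analyses ignoring the function class can be vacuous. Zhai et al. [2024] avoid a function class by using a measure of dependence between an input and its augmentation. For masking half of $D$ independent uniform bits, that measure is exponential in $D$, while $k=1$.

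Lemmas 1 and 2 are related to the decomposition of Austin [2018], which assumes small dual total correlation and approximates in transportation distance. Our hypothesis also covers the uniform distribution on even-parity strings, whose dual total correlation is linear in $D$. The inverse theorem for the swap norm of Bhangale et al. [2024] is similar in spirit.

Algorithms for mixtures of product distributions [Feldman et al., 2008, Chen and Moitra, 2019] do not apply here, because a cover provides only domination (see Remark 1). The closest algorithmic precedent is Gatmiry et al. [2024]. For Gaussian mixtures, they alternate piecewise polynomial fitting with the refinement of a list of centers, and we borrow that plan. Our list problem also resembles list-decodable mean estimation [Diakonikolas et al., 2018].

Within the proofs, the low-degree method goes back to Linial et al. [1993]. Fitting a dominated measure that passes given tests is a dense model construction [Reingold et al., 2008]. The pairwise test uses the statistic of Baraud and Birgé [2018]. The chain-rule argument in Lemma 4 adapts the prediction bound of Solomonoff [1978]. Theorem 3(b) combines secret sharing by linear codes with the Fourier argument of Blum et al. [1994].

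## 5 Appendix

### 5.1 The Product Cover

*Proof (of Lemma 1).* Write $\mathcal I=\mathcal I(P)$, and let $H$ denote entropy. Draw $x\sim P$ and the split. Conditionally independently, draw $x'_T\sim P(\cdot|x_S)$ and $x''_S\sim P(\cdot|x_T)$. Put $W=(S,x'_T,x''_S)$. Given $S$, both $(x_S,x'_T)$ and $(x''_S,x_T)$ have law $P$. Conditional independence gives

$$I(W;x)\le I(x'_T;x_S|S)+I(x''_S;x_T|S)=2\mathcal I .$$

Define a product distribution $\theta^W$ as follows. For $i\in S$, its factor is the law of coordinate $i$ under $P$ given that the $T$ coordinates equal $x'_T$. For $i\in T$, condition instead on the $S$ coordinates equaling $x''_S$.

Given $i\in S$, the sets $T$ and $S\setminus i$ have the same law. Therefore

$$\begin{aligned}\mathbb E\log\frac1{\theta^W(x)}&=2\,\mathbb E_S\sum_{i\in S}H(x_i|x_T)=2\,\mathbb E_S\sum_{i\in S}H(x_i|x_{S\setminus i})\\&\le2\,\mathbb E_SH(x_S)=H(x)+\mathcal I .\end{aligned}$$

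Let $P^W$ be the law of $x$ given $W$. The two displays imply

$$\mathbb E\,\mathrm{KL}(P^W\|P)\le2\mathcal I,\qquad\mathbb E\,\mathrm{KL}(P^W\|\theta^W)\le3\mathcal I .$$

Fix $W$ for which the sum of these divergences is at most $5\mathcal I$, and put $\theta=\theta^W$. Jensen's inequality under $P^W$ gives $\sum_x\sqrt{P(x)\theta(x)}\ge e^{-5\mathcal I/2}$. By Cauchy–Schwarz, the square of this sum is at most $2|\min(P,\theta)|$. □

*Proof (of Lemma 2).* Let $\mu\le P$ be the part not yet covered, and suppose $|\mu|>\eta$. Then $P'=\mu/|\mu|\le P/\eta$. Mutual information is the least divergence to a product across the split, so

$$\mathcal I(P')\le\mathbb E_S\,\mathrm{KL}(P'\|P_S\otimes P_T)\le\log(1/\eta)+\mathbb E_S\mathbb E_{P'}\log\rho_S .$$

Under Assumption 2, the last term is at most $\log(k/\eta)$ by Jensen's inequality. Under the other hypothesis it is at most $(I+1)/\eta$, since $\mathbb E_P(\log\rho_S)_-\le\mathbb E_P[1/\rho_S]\le1$.

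In both cases Lemma 1 gives a product distribution $\theta$ with $|\min(\mu,\theta)|\ge\eta\,|\min(P',\theta)|\ge\alpha$. Add the piece $\min(\mu,\theta)$ to the cover, subtract it from $\mu$, and repeat. □

### 5.2 Fitting a Model

*Proof (of Lemma 3).* Let $N=|\Theta|$ and $\gamma=\alpha^4e^{-\Delta}/12$. Note that $\log(1/\gamma)=O(\Delta)$.

**Step 1: Assigning inputs to members of the list.** Treat product distributions as vectors indexed by $(i,\sigma)$. For $\theta,\theta'\in\Theta$, put

$$u=\frac{\sqrt{\theta'}-\sqrt\theta}{\sqrt{\theta'}+\sqrt\theta},\qquad Y_{\theta,\theta'}(x)=\sum_iu_i(x_i)-\tfrac12\langle u,\theta+\theta'\rangle ,$$

with $0/0=0$. Then $|u|\le1$, $\ Y_{\theta',\theta}=-Y_{\theta,\theta'}$, and $\langle u,\theta'-\theta\rangle=d(\theta,\theta')$.

Suppose $d(\theta,\theta^a)\le\Delta$ and $d_0=d(\theta,\theta')\ge100\Delta$. We have $\|u\sqrt\theta\|_2\le\sqrt{d_0}$, and hence $\|u\sqrt{\theta^a}\|_2\le1.1\sqrt{d_0}$. Cauchy–Schwarz gives $|\langle u,\theta^a-\theta\rangle|\le0.21d_0$. So under $\theta^a$, the statistic $Y_{\theta,\theta'}$ has mean at most $-0.29d_0$ and variance at most $1.21d_0$. Bernstein's inequality yields

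$$\theta^a(Y_{\theta,\theta'}\ge0)\le e^{-d_0/34}.$$

Put $\Delta_1=\max(100\Delta,\,34\log(N/\gamma))$. Say that $\theta'$ *beats* $\theta$ at $x$ if $d(\theta,\theta')\ge\Delta_1$ and $Y_{\theta,\theta'}(x)\ge0$. Assign $x$ to the *cell* of the first unbeaten member of $\Theta$, if there is one.

Fix $a$ and a member $\theta$ with $d(\theta,\theta^a)\le\Delta$. With $\theta^a$-probability at least $1-\gamma$, this $\theta$ is unbeaten and beats every $\theta'$ with $d(\theta,\theta')\ge\Delta_1$. On that event, $x$ is assigned to some $\theta''$ with $d(\theta'',\theta^a)\le\Delta_2$, where $\Delta_2=4\Delta_1=O(\Delta)$.

**Step 2: Domination after fixing a few coordinates.** Let $\ell=\lceil\log_2(e^{4\Delta_2}/\gamma)\rceil=O(\Delta)$. A *pinning* $z$ assigns values to at most $\ell$ coordinates. Write $\theta[z]$ for $\theta$ with those factors replaced by the corresponding point masses. Let $\mathcal C_\theta(c)$ be the set of measures dominated by some $\sum_zc_z\theta[z]$ with $c_z\ge0$ and $\sum_zc_z\le c$.

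Suppose $d(\theta,\theta^a)\le\Delta_2$. Call $(i,\sigma)$ *heavy* if $\theta^a_i(\sigma)>4\theta_i(\sigma)$, and *light* otherwise. A heavy pair contributes at least $\theta^a_i(\sigma)/4$ to $d(\theta,\theta^a)$. So the heavy pairs have total $\theta^a$-weight at most $4\Delta_2$.

Let $\varrho_i(\sigma)=\theta^a_i(\sigma)/\theta_i(\sigma)$ on light pairs and $\varrho_i(\sigma)=1$ on heavy pairs. Expanding the square gives

$$\mathbb E_{\theta^a}\varrho_i\le1+\sum_{\sigma\text{ light}}\frac{(\theta_i^a(\sigma)-\theta_i(\sigma))^2}{\theta_i(\sigma)}\le1+9\left\|\sqrt{\theta_i^a}-\sqrt{\theta_i}\right\|_2^2 .$$

Writing $Z(x)$ for the set of heavy coordinates of $x$, independence gives

$$\mathbb E_{\theta^a}\prod_i\varrho_i(x_i)\le e^{9\Delta_2},\qquad\mathbb E_{\theta^a}2^{|Z(x)|}\le e^{4\Delta_2}.$$

So the event $E_{a,\theta}$ that $\prod_i\varrho_i(x_i)\le e^{9\Delta_2}/\gamma$ and $|Z(x)|\le\ell$ has $\theta^a$-probability at least $1-2\gamma$. On this event, let $z$ pin the heavy coordinates of $x$. Then

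$$\theta^a(x)\le\left(\frac{e^{9\Delta_2}}\gamma\prod_{i\in Z(x)}\theta^a_i(z_i)\right)\theta[z](x).$$

The coefficients, summed over all pinnings to heavy symbols, total at most $e^{13\Delta_2}/\gamma$.

Let $P^\theta$ be $P$ restricted to the cell of $\theta$. For every $a$ with $d(\theta,\theta^a)\le\Delta_2$, restrict $\pi^a$ to this cell and to $E_{a,\theta}$. Call the sum of these restrictions $\pi^\theta$. With $B=e^{13\Delta_2}/(\gamma\alpha)=e^{O(\Delta)}$, we have

$$\pi^\theta\le P^\theta,\qquad\pi^\theta\in\mathcal C_\theta(B),\qquad\sum_\theta\pi^\theta\le\pi,\qquad\Big|\pi-\sum_\theta\pi^\theta\Big|\le\frac{3N\gamma}\alpha . \tag{5}$$

**Step 3: One polynomial approximation for all pinnings.** Fix $\theta$, and let $\mathsf E_i$ average coordinate $i$ under $\theta_i$. The Efron–Stein components of a function $F$ are

$$F^{=A}=\prod_{i\in A}(\mathrm{Id}-\mathsf E_i)\prod_{i\notin A}\mathsf E_i\,F .$$

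They sum to $F$ at every point and are orthogonal in $L^2(\theta)$.

Suppose $F=\mathbb E_UF_U$, where $F_U$ depends only on $x_U$ and $|F_U|\le b$. Since $F_U^{=A}=0$ unless $A\subseteq U$, Cauchy–Schwarz gives

$$\sum_{|A|>j}\|F^{=A}\|_{L^2(\theta)}^2\le\sum_{|A|>j}\kappa^{|A|}\,\mathbb E_U\|F_U^{=A}\|_{L^2(\theta)}^2\le\kappa^jb^2 . \tag{6}$$

For $h$ with values in $[0,1]$ and $r\ge\ell$, let $p=\sum_{|A|\le r}\bar h^{=A}$. Consider a pinning $z$ of a set $Z$, and group the terms of $\bar h-p$ by $A'=A\cap Z$.

For each $A'$, apply $\prod_{i\in A'}(\mathrm{Id}-\mathsf E_i)\prod_{i\in Z\setminus A'}\mathsf E_i$ to $\bar h$ and substitute $z$. The result is a function of the remaining coordinates to which (6) applies with $b=2^{|A'|}$. The group indexed by $A'$ is its part of degree greater than $r-|A'|$. Summing over $A'$ gives

$$\|\bar h-p\|_{L^2(\theta[z])}\le3^\ell\kappa^{(r-\ell)/2}.$$

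Put $B_1=B/\gamma$, and choose $r=O(\Delta)$ with $2B_19^\ell\kappa^{r-\ell}\le\gamma^2$. Then

$$\|\bar h-p\|_{L^2(\mu)}\le\gamma\qquad\text{for all }\mu\in\mathcal C_\theta(2B_1). \tag{7}$$

Let $\mathrm{mom}(\mu)$ list all entries of all marginals of $\mu$ on at most $2r$ coordinates, including the total mass. The function $p^2$ is a sum of at most $(D+1)^{2r}$ functions, each bounded by $4^r$ and depending on at most $2r$ coordinates. So there is a known $C_r=(Dq)^{O(r)}$, with $C_r\ge1$, such that for every signed measure $\mu$,

$$\Big|\int p^2\,d\mu\Big|\le C_r\|\mathrm{mom}(\mu)\|_2 . \tag{8}$$

**Step 4: A convex program in each cell.** Consider triples $(w,\nu,c)$ with

$$0\le w\le P^\theta,\qquad0\le c\le3B_1,\qquad\nu\in\mathcal C_\theta(c).$$

Over this convex set, maximize to within $\gamma$ the concave function

$$\Phi(w,\nu,c)=|w|-\frac c{B_1}-\frac{2C_r^2}{\gamma^4}\|\mathrm{mom}(w-\nu)\|_2^2 .$$

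The zero triple is feasible and $|w|\le1$. So the solution satisfies

$$c\le2B_1,\qquad C_r\|\mathrm{mom}(w-\nu)\|_2\le\gamma^2. \tag{9}$$

Let $\mu=\min(\pi^\theta,P^\theta-w)$. By (5), the triple $(w+\mu,\nu+\mu,c+B)$ is feasible. It changes the objective by $|\mu|-\gamma$, so $|\mu|\le2\gamma$. Also $\pi^\theta-\mu\le w$, because $\pi^\theta\le P^\theta$. Now (7), (8) and (9) give

$$\|\bar h\|_{L^2(\pi^\theta-\mu)}\le\|p\|_{L^2(w)}+\gamma\le\|p\|_{L^2(\nu)}+2\gamma\le\|\bar h\|_{L^2(\nu)}+3\gamma .$$

The left side is at most one. Squaring and restoring $\mu$ gives

$$\int\bar h^2\,d\pi^\theta\le\int\bar h^2\,d\nu+8\gamma .$$

By (9), we also have $|\nu|\le|P^\theta|+\gamma$.

Let $\nu_*$ be the sum of these measures $\nu$ over the cells, and put $\widehat P=\nu_*/|\nu_*|$. Then $|\nu_*|\le1+N\gamma$, and (5) gives

$$\int\bar h^2\,d\pi\le\int\bar h^2\,d\nu_*+8N\gamma+\frac{3N\gamma}\alpha\le\int\bar h^2\,d\widehat P+\frac{12N\gamma}\alpha .$$

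The last term is at most $\alpha^3$, which proves (3). Taking $h=1$ in the first inequality shows that $|\nu_*|\ge1-\eta-\alpha^3\ge1/4$.

**Step 5: Solving the program from samples.** We use the method of Frank and Wolfe [1956], starting at zero. The objective is a quadratic function of $(\mathrm{mom}(w),\mathrm{mom}(\nu),c)$. Its dimension, its coefficients and the diameter of its domain are all at most $(Dq)^{O(\Delta)}$.

Up to a constant, each linearization has the form

$$\int p_1\,dw+\int p_2\,d\nu-c/B_1,$$

where $p_1,p_2$ are explicit sums of functions of at most $2r$ coordinates. Its maximizer has $w=\mathbf 1_{\{p_1>0\}}P^\theta$. The pair $(\nu,c)$ is either zero or

$$\left(3B_1\mathbf 1_{\{p_2>0\}}\theta[z],\ 3B_1\right),$$

where $z$ maximizes $\int(p_2)_+\,d\theta[z]$. There are at most $(Dq+1)^\ell$ pinnings to examine.

Every iterate $w$ is a computable $[0,1]$-valued function times $P$. So all the required quantities are expectations of bounded computable functions, under $P$ or under a known product distribution. Fresh samples estimate them accurately enough to solve each true linearized problem to within $\gamma/3$.

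A step of size $s$ changes the optimality gap from $G$ to at most $(1-s)G+s\gamma/3+s^2C$, where $C=(Dq)^{O(\Delta)}$. The initial gap is at most one. With $s=\gamma/(3C)$, it is at most $\gamma$ after $O(s^{-1}\log(1/\gamma))$ steps. Hoeffding's inequality and a union bound give the stated sample size and success probability.

Each step adds at most one term to $\nu$, and the coefficients in each cell sum to at most $3B_1$. Since $|\nu_*|\ge1/4$, the result is an explicit model of size $(Dq)^{O(\Delta)}$. □

### 5.3 The Lower Bounds

*Proof (of Theorem 3).* (a) Choose independent, uniformly random balanced sign functions $h_1,h_2$ on $\{0,1\}^{D/2}$. Draw a uniform sign $y$. Independently for $j=1,2$, draw view $j$ uniformly from $h_j^{-1}(y)$. Each view determines $y$, and $k_S=2$.

Give the learner the labels of all its $N$ examples. Then reveal further random values until, in each view, exactly $N$ positive and $N$ negative points are known. The posterior is invariant under negating both functions on the unrevealed points. So if both test views are unrevealed, the label is uniform given everything the learner knows. This happens with probability $(1-2N/2^{D/2})^2\ge9/16$, which bounds the average regret from below.

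(b) Let $r=\lfloor m/10\rfloor$, and draw $a_0,\dots,a_{4m}$ independently and uniformly from $\mathbb F_2^m$. Call a nonempty set $C\subseteq\{0,\dots,4m\}$ a *dependency* if $\sum_{j\in C}a_j=0$. The probability of a dependency with $|C\setminus\{0\}|\le r$ is at most

$$2^{1-m}\sum_{j\le r}\binom{4m}j\le2^{1-0.3m}.$$

A uniformly random subset of $a_1,\dots,a_{4m}$ fails to span $\mathbb F_2^m$ with probability at most $2^m(3/4)^{4m}\le2^{-0.66m}$. For large $m$, we can therefore fix vectors with no such short dependency, for which a random subset spans with probability at least $1-2^{-m/2}$.

For an injection $\iota:[4m]\to[D]$, define a distribution as follows. Draw $b$ uniformly from $\mathbb F_2^m$, and set

$$y=(-1)^{\langle a_0,b\rangle},\qquad x_{\iota(j)}=(-1)^{\langle a_j,b\rangle}.$$

All other coordinates are independent uniform signs. The views are independent given $b$, so $\Pi_S\Pi_T$ has rank at most $2^m$, and $k_S\le k$. A spanning view determines $y$, so Assumption 1 holds with $\epsilon=k^{-1/2}$. The Bayes loss is zero.

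Let $\iota(0)$ denote the label coordinate. Relative to the uniform distribution, $(x,y)$ has density $1+\sum_C\chi_{\iota(C)}$, where the sum is over dependencies and $\chi$ denotes a parity. So the expectation of a query $\varphi$ differs from its uniform value by $\sum_C\widehat\varphi(\iota(C))$.

Choose $\iota$ uniformly. By Cauchy–Schwarz and Parseval's identity, the mean square of this difference is at most

$$4^{4m+1}\Big/\binom Dr\le D^{-r/2},$$

for $D\ge m^3$ and large $m$. The difference therefore exceeds $D^{-r/8}$ with probability at most $D^{-r/4}$.

Run an algorithm making at most $D^{r/8}$ queries, and answer each by its uniform value. Its queries and its output $g$ are then independent of $\iota$. We may clip $g$ to $[-1,1]$ and regard $yg(x)$ as one further query. With probability at least $1-2D^{-r/8}$, all answers are valid and $|\mathbb E[yg(x)]|\le D^{-r/8}$. On this event, $\mathrm{loss}(g)\ge1-2D^{-r/8}$. Averaging gives an injection for which the expected regret is at least $1/2$. Since $r=\Omega(\log k)$, this proves (b). □
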